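# Model selection in random growth curve models with short follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many longitudinal studies the subjects enter at different ages and each is followed only briefly. We determine how accurately the degree of a random polynomial growth curve can be selected from such data. We assume that the candidate degree $d$ and the number of visits are fixed, entry age is independent of the visit schedule, error covariances depend only on the lag, and fourth moments are bounded. For every selected degree and every omitted coefficient, we find the largest variance that can escape detection. The upper and lower bounds match up to constants, uniformly in the follow-up length $\delta$ as the number of subjects $m$ grows, and are given by the values of a stochastic game. For example, against the random intercept model, the detection threshold for the slope variance is $\min\{m^{-1/(2d)},m^{-1/2}\delta^{-2}\}$ when the errors are uncorrelated and there are at least three visits. With unrestricted serial correlation, no schedule improves on $m^{-1/(2\lfloor d/2\rfloor+2)}$. Nested linear regressions attain all these rates. We also find the optimal order of the diameter of confidence sets for the random effect covariance matrix.

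*AMS subject classifications:* 62H12, 62J05, 62C20

*Keywords:* Model selection, Accelerated longitudinal design, Minimax rate, Serial correlation, Stochastic game

## 1. Introduction

Growth curve models are among the most common linear mixed models. Each subject has a polynomial trajectory with random coefficients, and the analyst must decide how many of these coefficients vary between subjects. Since long follow-up is expensive, many studies recruit subjects at different ages and observe each at a few nearby visits [7]. Serial correlation adds a further difficulty, because it can imitate random effects [9].

Peng and Lu [11] proposed a distribution-free method that selects random effects from separate fits to the clusters. Their root-$m$ theory assumes independent errors, more observations than candidate random effects, and a well-conditioned design in every cluster. They point to cluster size as the main cost of the method. In a growth study with few visits, short follow-up and correlated errors, all three assumptions can fail.

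Other methods pool information across clusters. Ahn et al. [1] and Chen et al. [3] penalize moment equations for the residual cross-products. Hermann and Holzmann [8] treat one observation per subject. They prove selection consistency when these equations identify the covariance matrix, and discuss partial identification otherwise. Work on functional fragments [4,5,10] gives conditions and estimators for recovering a covariance function from a band around the diagonal. To our knowledge, none of this work gives minimax selection rates in terms of the follow-up length, or when the moment equations are singular.

In this paper we find those rates for polynomial curves of fixed candidate degree, under conditions (A)–(C) below. There are three main conclusions.

1. The smallest detectable variances solve an explicit system of equations (Theorem 3.1). Apart from constants, the visit schedule and the error model enter only through two counts of distinct lags.
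2. With uncorrelated errors and fixed follow-up, $k+3$ visits suffice to check a model of degree $k$ at the root-$m$ rate, however large $d$ is. With $k+2$ equally spaced visits, the optimal exponent tends to zero as $d$ increases (Corollary 4.2).
3. With uncorrelated errors and at least $d+2$ visits, the estimator based on separate fits has standard error at least of order $m^{-1/2}\delta^{-2d}$ in the Gaussian model. The minimax estimation rate is $\min\{1,m^{-1/2}\delta^{-2\lfloor d/2\rfloor}\}$ (Section 4.3).

Our starting point is the observation in [11] that a zero variance forces a zero row of the covariance matrix. Its quantitative form, $|D_{jl}|\le(D_{jj}D_{ll})^{1/2}$, underlies Sturm's error bounds for linear matrix inequalities [12]. Yu [13] showed that these inequalities describe the possible orders of magnitude in a semidefinite matrix. Allamigeon et al. [2] connected generic semidefinite programs over nonarchimedean fields with stochastic games. We use these ideas, together with the reduction of minimax problems to a modulus of continuity [6]. The new work is to find the game for longitudinal designs and to prove that it is exact for every coefficient, uniformly as the design degenerates.

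Section 2 describes the procedure. Section 3 states the minimax results, and Section 4 evaluates them for common designs. Section 5 discusses their scope. The proofs are in Appendix A.

## 2. A distribution-free procedure to select the degree

For subjects $i=1,\dots,m$, consider
$$
\mathbf Y_i=\mathbf X_i\boldsymbol\beta+\mathbf Z_i\mathbf b_i+\boldsymbol\epsilon_i. \tag{2.1}
$$
The rows of $\mathbf Z_i$ are $(1,t_{ia},\dots,t_{ia}^d)$, where $d\ge1$ and
$$
t_{ia}=T_i+\delta U_{ia},\qquad a=1,\dots,n.
$$
Here $T_i\in[0,1]$ is the entry age, $U_i\in[0,1]^n$ is the visit schedule, and $\delta\in(0,1]$ is the follow-up length, which may depend on $m$. Any fixed $n\ge1$ is allowed. We call $u_{iaa'}=|U_{ia}-U_{ia'}|$ a *lag*.

Errors may be correlated at lags in a known Borel set $J\ni0$. The choice $J=\{0\}$ gives uncorrelated errors of unknown variance, and $J=[0,1]$ gives unrestricted serial correlation.

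Write $D=\operatorname{Cov}(\mathbf b_i)$, indexed by $0,\dots,d$. We identify a symmetric matrix $H$ with the polynomial $H(s,t)=\sum_{j,l}H_{jl}s^jt^l$. Let $\deg H$ be the largest index of a nonzero row, with $\deg 0=0$. Thus $\deg D$ is the degree of the random curve.

### 2.1. A least squares procedure

*Step 1:* Estimate $\boldsymbol\beta$ by pooled ordinary least squares, and let $r_{ia}$ be the residuals.

*Step 2:* For symmetric $H$, put
$$
g_H(i,a,a')=H(t_{ia},t_{ia'})-1\{u_{iaa'}\in J\}\,\frac1m\sum_{i'=1}^m H(T_{i'}+\delta U_{ia},\,T_{i'}+\delta U_{ia'}),
$$
$$
Q(H)=\sum_{i,a,a'}\{r_{ia}r_{ia'}-g_H(i,a,a')\}^2,\qquad Q_k=\min_{\deg H\le k}Q(H).
$$

*Step 3:* For a threshold $\lambda$, select
$$
\hat k=\min\{k\ge0:\ Q_k-Q_d\le\lambda\}. \tag{2.2}
$$

The loss is of the moment type used in [1], centered so as to remove serial correlation. No semidefinite constraint is imposed, so each $Q_k$ is the residual sum of squares of a linear regression.

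### 2.2. Asymptotic properties

*Regularity conditions:*

(A) The subjects are i.i.d. The vector $\mathbf b_i$ has mean zero and is independent of $(\mathbf X_i,T_i,U_i,\boldsymbol\epsilon_i)$, and $\operatorname{tr}D\le1$. Given $(\mathbf X_i,T_i,U_i)$, the errors have mean zero and covariances $\gamma(u_{iaa'})$, where $\gamma$ is unknown and vanishes outside $J$. Both $E\|\mathbf b_i\|^4$ and $E\epsilon_{ia}^4$ are at most a constant $M\ge3$.

(B) $T_i$ and $U_i$ are independent and have fixed laws. The support of $T_i$ has at least $2d+1$ points, and the coordinates of $U_i$ are almost surely distinct.

(C) $\mathbf X_i$ has fixed dimension and bounded entries, and the eigenvalues of $E\mathbf X_i^T\mathbf X_i$ are bounded away from zero, uniformly in $\delta$.

*Comment:* No condition is placed on $\mathbf Z_i^T\mathbf Z_i$, and $D$ need not be identifiable. Under (B), the usual choice $\mathbf X_i=\mathbf Z_i$ satisfies (C).

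*Notations.* Fix an error probability $\alpha\in(0,1/3)$. Constants $c,C,m_0,\lambda_0$, and those implicit in $\asymp$, may depend on $\alpha,d,n,J$ and the fixed quantities in (A)–(C). They never depend on $m,\delta,\lambda$ or the unknown parameters.

Let $\nu$ be the sum over $a,a'$ of the laws of $u_{iaa'}$, and let $\nu_0$ be its restriction to $J^c$. Define
$$
L=\#\operatorname{supp}\nu,\qquad L_0=\#\operatorname{supp}\nu_0.
$$
Thus $L$ counts the distinct lags, including zero, and $L_0$ counts the lags free of error correlation. Either may be infinite. For $n$ equally spaced visits, $L=n$. In that case $L_0=n-1$ for uncorrelated errors, and $L_0=0$ for unrestricted serial correlation.

Finally, put
$$
g^0_H(i,a,a')=H(t_{ia},t_{ia'})-1\{u_{iaa'}\in J\}E\{H(t_{ia},t_{ia'})\mid U_i\},
$$
and define the seminorm $\|H\|_\delta^2=E\sum_{a,a'}g_H^0(i,a,a')^2$.

**Proposition 2.1.** *Assume* (A)–(C), *and let $\hat D$ minimize $Q$. For $m\ge m_0$, with probability at least $1-\alpha$, we have $\|\hat D-D\|_\delta\le Cm^{-1/2}$ and*
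$$
\tfrac12m\|H-\hat D\|_\delta^2\le Q(H)-Q_d\le2m\|H-\hat D\|_\delta^2\quad\text{for all symmetric }H.
$$

## 3. Optimal rates for selecting and estimating the random effects

### 3.1. A game that determines the rates

Fix $0\le k\le d$. Set
$$
\eta_p=m^{-1/2}\delta^{-2p}\quad(p\ge0),\qquad 
\bar\eta=\begin{cases}\eta_{k+1},&L_0\ge k+2,\\ \infty,&L_0\le k+1.\end{cases}
$$
For a positive vector $\rho=(\rho_0,\dots,\rho_d)$, let $G_{j,r}(\rho)$ be the $r$th largest of the numbers
$$
\sqrt{\rho_{j-l}\rho_{j+l}},\qquad 1\le l\le\min(j,d-j).
$$
Put $G_{j,r}=0$ if there are fewer than $r$ of them. Consider the equations $\rho_0=\dots=\rho_k=1$ and
$$
\rho_j=\min\Big[\bar\eta,\ \min_{0\le p<\min(L,j)}\max\{\eta_p,\ G_{j,p+1}(\rho)\}\Big],\qquad k<j\le d. \tag{3.1}
$$

**Lemma 3.1.** *These equations have a unique positive solution $\rho^{(k)}$. It is nonincreasing in $j$, and iterating* (3.1) *converges to it geometrically.*

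*Comment:* Expand $D(s,t)$ in powers of $(s-t)^2$. If there are enough lags, the data reveal the $p$th coefficient with error $\eta_p$. The first $p+1$ coefficients give $p+1$ equations for the entries $D_{j-l,j+l}$. These can isolate $D_{jj}$ from any $p$ of the other entries, and the remaining entries are bounded by semidefiniteness.

Accordingly, $\log\rho_j^{(k)}$ is the value of the following game, with a token starting at $j$.

- The statistician either stops and pays $\log\bar\eta$, or chooses $p<\min(L,j)$ and forbids up to $p$ step sizes.
- Nature then either stops and collects $\log\eta_p$, or chooses a remaining step size $l$.
- A fair coin moves the token to $j-l$ or $j+l$. Play ends with no payment if the token enters $\{0,\dots,k\}$.

### 3.2. Minimax properties

Call a model *Gaussian* if $\mathbf b_i$ and $\boldsymbol\epsilon_i$ are normal given the covariates.

**Theorem 3.1.** *Assume* (A)–(C).

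(a) *Upper bound: Let $m\ge m_0$ and $\lambda\ge\lambda_0$. With probability at least $1-\alpha$,*
$$
\hat k\le\deg D\qquad\text{and}\qquad D_{jj}\le C\sqrt\lambda\,\rho_j^{(\hat k)}\quad\text{for every }j>\hat k.
$$
*On the same event, $\hat k=\deg D$ if the variance with index $\deg D$ exceeds $C\sqrt{\lambda/m}$.*

(b) *Lower bound: For every $k<d$, $m\ge1$ and $\delta\in(0,1]$, there are two Gaussian models satisfying* (A), *with the given design and covariance matrices $D'$ and $D$, such that*
$$
\deg D'=k,\qquad D_{jj}\ge c\rho_j^{(k)}\quad\text{for every }j>k,
$$
*and the two laws of the data are within $\alpha$ in total variation.*

*Comment:* Take any selector that overestimates the degree with probability at most $\alpha$. In the second model of (b), it omits all coefficients above $k$ with probability at least $1-2\alpha$. Hence $\rho_j^{(k)}$ is the minimax detection threshold for $D_{jj}$ against degree at most $k$. One procedure, with constant $\lambda$, attains it for all $j$ and $k$. The last assertion of (a) shows that slow rates arise only in the presence of higher coefficients too small to be seen themselves.

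We next ask what can be certified about the whole matrix $D$. For $0\le w\le2d$, let
$$
N_w=\begin{cases}w/2+1,&w\text{ even and }w/2<L_0,\\ \min(L,\lceil w/2\rceil),&\text{otherwise.}\end{cases}
$$
Let $\Gamma_{w,r}$ be the $r$th largest of $(\rho_j^{(k)}\rho_l^{(k)})^{1/2}$ over $0\le j\le l\le d$ with $j+l=w$, again zero if there are fewer than $r$. With $\eta_{-1}=0$, define
$$
\Omega_k=\max_{0\le w\le 2d}\ \min_{0\le r\le N_w}\max\{\eta_{r-1},\Gamma_{w,r+1}\}. \tag{3.2}
$$
Diameters below are taken in the Frobenius norm.

**Theorem 3.2.** *Assume* (A)–(C), *and let $0\le k\le d$.*

(a) *Upper bound: For $m\ge m_0$ and $\lambda\ge\lambda_0$, with probability at least $1-\alpha$, the set*
$$
\mathcal C=\{H\succeq0:\ \operatorname{tr}H\le1,\ Q(H)-Q_d\le\lambda\}
$$
*contains $D$ and, if $\deg D\le k$, has diameter at most $C\sqrt\lambda\,\Omega_k$.*

(b) *Lower bound: There is a Gaussian model of degree $k$ in which every confidence set with coverage $1-\alpha$ over the Gaussian models in* (A) *has diameter at least $c\Omega_k$, with probability at least $1-3\alpha$.*

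## 4. Explicit rates and examples

Put
$$
d_*=\max\{\lfloor d/2\rfloor+1,\ d-L+1\}.
$$

### 4.1. Detecting a random slope

**Corollary 4.1.** *For $k=0$ and every $\delta\in(0,1]$,*
$$
\rho_1^{(0)}=\begin{cases}
\min\{m^{-1/(2d)},\ m^{-1/2}\delta^{-2}\},&L_0\ge2,\\[2pt]
\min\{m^{-1/(2d)},\ (m\delta^{4(d-d_*)})^{-1/(2d_*)}\},&L_0\le1.
\end{cases}
$$

The first term is the rate for a cross-sectional study. When $L_0\ge2$, repeated visits improve on it only if $\delta\gg m^{-(d-1)/(4d)}$. When $L_0\le1$, they can do so only if $\delta\gg m^{-1/(4d)}$.

A simple example shows the mechanism. For independent standard normal $\xi_1,\xi_2$, the curve $\xi_1(1-h^2t^2/2)+\xi_2ht$ has covariance
$$
1-\tfrac12h^2(s-t)^2+\tfrac14h^4s^2t^2.
$$
Its slope variance is $h^2$, but it departs from a function of the lag only at order $h^4$. This explains the rate $m^{-1/4}$ for $d=2$ under unrestricted serial correlation.

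### 4.2. The number of visits

**Corollary 4.2.** *Let $\delta=1$ and $k<d$, and write $\rho_j^{(k)}=m^{-\kappa_j/2}$. If $L_0\ge k+2$ or $k+1\ge d_*$, then $\kappa_{k+1}=1$. In all other cases $\kappa_{k+1}\le1/2$, and*
$$
\kappa_{k+1}=\min\Big\{\frac12,\frac{k+1}{d_*}\Big\}\quad\text{if }L\ge k+2,
$$
$$
\frac{L}{d-k+L-1}\le\kappa_{k+1}\le\frac{L}{d-k}\quad\text{if }L\le k+1.
$$

For uncorrelated errors, the condition $L_0\ge k+2$ holds with any $k+3$ visits. It also holds with $n$ visits whose pairwise gaps are distinct, provided $\binom n2\ge k+2$, and with two visits separated by a continuously distributed gap.

**Table 1.** Exponent $e$ in the threshold $m^{-e}$ for the variance of the quadratic coefficient, against the random intercept and slope model. Visits are equally spaced, errors are uncorrelated, and $\delta=1$.

| Visits | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d=6$ | $d=7$ |
|---|---|---|---|---|---|---|
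| 1 | 1/2 | 1/4 | 1/6 | 1/8 | 1/10 | 1/12 |
| 2 | 1/2 | 1/2 | 1/4 | 1/4 | 3/16 | 1/6 |
| 3 | 1/2 | 1/2 | 1/4 | 1/4 | 1/4 | 1/5 |
| 4 or more | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |

The second row comes directly from (3.1), which gives $\kappa_2=\kappa_4/2$ for $d\ge4$. For $d=6$, the solution has $(\kappa_2,\kappa_3,\kappa_4)=(3/8,1/2,3/4)$. For $d=7$, it has $\kappa_j=j/6$ for $2\le j\le6$.

The oracle rate is therefore not available uniformly. With three equally spaced visits as in Table 1, an analyst who knows that the curves are linear has $\Omega_1=m^{-1/2}$, by (3.2) with $d=1$. If coverage is required up to a degree $d\ge6$, Theorem 3.1(b) forces a diameter at least of order $m^{-1/(d-2)}$, even when the curves are in fact linear.

### 4.3. Comparison with separate fits

Suppose that $n\ge d+2$ and $J=\{0\}$, so that $L_0\ge d+1$. With $k=d$, formula (3.2) becomes
$$
\Omega_d=\min\{1,\ m^{-1/2}\delta^{-2\lfloor d/2\rfloor}\}.
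$$
Any point of $\mathcal C$ estimates $D$ at this rate. A uniformly faster estimator would yield confidence balls contradicting Theorem 3.2(b).

Now take a Gaussian model with known $\boldsymbol\beta$ and known unit error variance. The moment estimator in [11] averages $\hat b_{ij}^2-v_{ij}$, where $\hat{\mathbf b}_i$ is the fit to subject $i$ and $v_{ij}=(\mathbf Z_i^T\mathbf Z_i)^{-1}_{jj}$. Its variance is at least $2m^{-1}Ev_{ij}^2$.

Write $\mathbf Z_i=VB$, where $V=(U_{ia}^{\,l})_{a,l}$ is bounded and $B$ changes the variable from $t$ to $(t-T_i)/\delta$. Then
$$
v_{ij}\ge c\,\{(B^{-1})_{jd}\}^2\ge c\,\delta^{-2d}T_i^{2(d-j)}.
$$
The standard error is thus at least $cm^{-1/2}\delta^{-2d}$ for every $j$. For cubic candidates and $\delta=m^{-1/12}$, it does not tend to zero, whereas $\Omega_3=m^{-1/3}$.

## 5. Discussion

Under (A)–(C), the degree of a random growth curve can be selected without fitting any subject separately. The cost of few visits, short follow-up and serial correlation is described by (3.1). Since the lower bounds are Gaussian and the upper bounds use only four moments, dropping normality does not change the rates.

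The results concern nested polynomial models of fixed maximal degree. The constants are not sharp and depend on $d$, and we have not studied the finite-sample choice of $\lambda$. When $2\le L\le k+1$, the equations determine the rates exactly, but we have no general closed form for their solution. Growing degrees and spline bases are not covered.

## Appendix A. Proofs

A *cell* is a pair $(j,l)$ with $0\le j\le l\le d$. It lies on *antidiagonal* $w=j+l$, and its *label* is $j$. Let $|H|_w$ be the largest absolute entry of $H$ on antidiagonal $w$. Put $|H|_w^+=\max_{l\ge1}|H|_{w+2l}$, with empty maxima equal to zero.

Set $x=(s-t)^2$ and $y=(s+t)/2$. By symmetry we may write
$$
H(s,t)=\sum_{e=0}^{2d}h_e(x)y^e=\sum_{w,p}c_{w,p}(H)\,x^py^{w-2p}.
$$
Each $h_e$ has degree at most $d$, and $c_{w,p}$ depends only on antidiagonal $w$.

**Lemma A.1.** *There are linear functionals $\phi_{w,p}$, for $0\le w\le2d$ and $0\le p<N_w$, such that*
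$$
|\phi_{w,p}(H)-c_{w,p}(H)|\le C|H|_w^+, \tag{A.1}
$$
$$
\|H\|_\delta\asymp\max_{w,\ p<N_w}\delta^{2p}|\phi_{w,p}(H)|. \tag{A.2}
$$
*Moreover, almost surely every observed lag $u$ satisfies, for all $H$,*
$$
|h_0(\delta^2u^2)|\,1\{u\notin J\}+\sum_{e\ge1}|h_e(\delta^2u^2)|\le C\|H\|_\delta. \tag{A.3}
$$

**Proof.** Given $U_i$, we have $H(t_{ia},t_{ia'})=\sum_eh_e(\delta^2u^2)(T_i+\zeta)^e$, where $u=u_{iaa'}$ and $\zeta\in[0,1]$ is fixed. By (B), the conditional second moment of this polynomial is comparable to $\sum_{e\ge0}h_e(\delta^2u^2)^2$. Its conditional variance is comparable to the same sum over $e\ge1$. Both comparisons are uniform in $\zeta$, by compactness. Hence
$$
\|H\|_\delta^2\asymp\int h_0(\delta^2u^2)^2\,d\nu_0+\sum_{e\ge1}\int h_e(\delta^2u^2)^2\,d\nu.
$$

Choose $\min(L,d+1)$ distinct points $u_0,u_1,\dots$ in the support of $\nu$. On polynomials $\pi$ of degree at most $d$, consider the three seminorms
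$$
\|\pi(u^2)\|_{L^2(\nu)},\qquad \sup_{u\in\operatorname{supp}\nu}|\pi(u^2)|,\qquad \max_p\big|\pi[u_0^2,\dots,u_p^2]\big|,
$$
where brackets denote divided differences. They have the same kernel, so they are equivalent. The same holds for $\nu_0$, with its own points. Taking $\pi=h_e(\delta^2\,\cdot)$ gives (A.3). It also gives (A.2), with
$$
\phi_{e+2p,p}(H)=h_e[\delta^2u_0^2,\dots,\delta^2u_p^2].
$$
Indeed, these functionals vanish when $w=e+2p>2d$. The other indices satisfy $p<L$ if $e\ge1$ and $p<L_0$ if $e=0$, which is exactly $p<N_w$.

Finally, this divided difference is the coefficient of $x^p$ in $h_e$ plus a bounded combination of its higher coefficients. Those are the $c_{w+2l,p+l}(H)$ with $l\ge1$, which proves (A.1). □

**Proof of Proposition 2.1.** All stochastic orders below are uniform in $\delta$ and in the model. By (A.3), $|g_H|+|g_H^0|\le C\|H\|_\delta$ and
$$
|g_H-g_H^0|\le C\|H\|_\delta\max_{e\le2d}\Big|\frac1m\sum_iT_i^e-ET_1^e\Big|=\|H\|_\delta\,O_p(m^{-1/2}).
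$$
In particular, $Q$ is constant along the kernel of $\|\cdot\|_\delta$. Choose an orthonormal basis $(H_l)$ modulo that kernel. The regressors $g^0_{H_l}$ are uniformly bounded, so the Gram matrix of the $g_{H_l}$, divided by $m$, is $I+O_p(m^{-1/2})$. This gives the bounds on $Q(H)-Q_d$.

It remains to show that each score
$$
m^{-1}\sum_{i,a,a'}g_{H_l}\,(r_{ia}r_{ia'}-g_D)
$$
is $O_p(m^{-1/2})$. By (A) and (C), $\hat{\boldsymbol\beta}-\boldsymbol\beta=O_p(m^{-1/2})$. Also $\|D\|_\delta\le C$. We may therefore replace $g$ by $g^0$, and the residuals by $\mathbf e_i=\mathbf Z_i\mathbf b_i+\boldsymbol\epsilon_i$, at a cost of $O_p(m^{-1/2})$.

The subjects then contribute i.i.d. terms with bounded variance. The difference $E(e_{ia}e_{ia'}\mid T_i,U_i)-g_D^0$ is a function of $U_i$ that vanishes unless $u_{iaa'}\in J$. When $u_{iaa'}\in J$, we have $E(g^0_{H_l}\mid U_i)=0$. The terms therefore have mean zero, and Chebyshev's inequality completes the proof. □

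We shall use the following *shift* of cells twice. Take a family of cells on antidiagonal $w\ge2$, and a label $j_0\in\{0,\dots,\lfloor w/2\rfloor\}$ not used by the family. Send
$$
(j,l)\mapsto(j,l-2)\ \text{ if }j<j_0,\qquad (j,l)\mapsto(j-1,l-1)\ \text{ if }j>j_0. \tag{A.4}
$$
This is an injection into the cells of antidiagonal $w-2$, and it increases neither index.

**Proof of Lemma 3.1.** Let $\Phi$ be the map given by the right side of (3.1), acting on positive vectors whose first $k+1$ entries equal one. The weights $W_j=1+j(d-j)$ satisfy
$$
\tfrac12(W_{j-l}+W_{j+l})=W_j-l^2\le W_j-1.
$$
Maxima, minima and order statistics are 1-Lipschitz in the maximum norm. Hence $\Phi$ is a contraction for the metric $\max_j|\log(\rho_j/\rho_j')|/W_j$, with factor at most $1-(1+d^2/4)^{-1}$. This gives existence, uniqueness and convergence.

Next let $\rho$ be nonincreasing. The choice $p=0$ shows that $\Phi(\rho)_{k+1}\le1$. Let $k<j<d$ and $p<\min(L,j)$. Any $p+1$ off-diagonal cells on antidiagonal $2j+2$ leave some label $j_0\le j$ unused, and (A.4) sends them to off-diagonal cells on antidiagonal $2j$. Thus $G_{j+1,p+1}\le G_{j,p+1}$, and so $\Phi(\rho)_{j+1}\le\Phi(\rho)_j$. Iterating from $(1,\dots,1)$ shows that the solution is nonincreasing. □

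Since $\Phi$ preserves the coordinatewise order, iteration also gives a *comparison principle*. If $\rho\le\Phi(\rho)$, then $\rho\le\rho^{(k)}$. If $\rho\ge\Phi(\rho)$, then $\rho\ge\rho^{(k)}$.

**Lemma A.2.** (a) *For any $r$ cells on antidiagonal $w$, the map $H\mapsto(c_{w,p}(H))_{p<r}$ is a bijection from the symmetric matrices supported on these cells onto $\mathbb R^r$.*

(b) *Suppose that $\|H\|_\delta\le Am^{-1/2}$ and $0\le r\le N_w$. If $|H_{jl}|\le B$ on all but at most $r$ cells of antidiagonal $w$, then*
$$
|H|_w\le C(A\eta_{r-1}+B+|H|_w^+).
$$

**Proof.** (a) If the $r$ functionals vanish, then $(s-t)^{2r}$ divides $H(s,t)$. So $H(s,1)$ has at most $2r$ monomials and a zero of order at least $2r$ at $s=1$. Applying $(s\,d/ds)^l$ at $s=1$ for $l<2r$ gives a nonsingular Vandermonde system. Hence $H=0$, and the map is bijective by dimension.

(b) Lemma A.1 gives $|c_{w,p}(H)|\le C(A\eta_{r-1}+|H|_w^+)$ for $p<r$. Subtract the contribution of the cells bounded by $B$, and apply (a) to the exceptional cells. Only finitely many inverse maps occur, and none depends on $m$ or $\delta$. □

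In the next two lemmas and the proofs of the theorems, $\rho$ denotes $\rho^{(k)}$.

**Lemma A.3.** *Let $D\succeq0$ have trace at most one, and let $D'$ be symmetric with $\deg D'\le k$. If $\|D-D'\|_\delta\le Am^{-1/2}$ with $A\ge1$, then $D_{jj}\le CA\rho_j$ for all $j$.*

**Proof.** We first note that for every $j>k$ there is $p<N_{2j}$ with
$$
\max\{\eta_p,G_{j,p+1}(\rho)\}\le\rho_j. \tag{A.5}
$$
If $\rho_j<\bar\eta$, this follows from (3.1), since $\min(L,j)\le N_{2j}$. If $\rho_j=\bar\eta$, then $L_0\ge k+2$, and we take $p=k+1<N_{2j}$. At most $k+1$ cells on the antidiagonal have label at most $k$, and all the others have geometric mean at most $\bar\eta$. This proves (A.5).

On antidiagonals above $2k$, the matrices $D-D'$ and $D$ agree. Put $z_j=|D|_{2j}/\rho_j$ for $j>k$, and $z=\max(A,z_{k+1},\dots,z_d)$. Then $D_{ll}\le z\rho_l$ for every $l$. By (A.5) and semidefiniteness, all but at most $p$ off-diagonal cells on antidiagonal $2j$ satisfy
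$$
|D_{j-l,j+l}|\le\sqrt{z\,z_{j+l}}\ \sqrt{\rho_{j-l}\rho_{j+l}}\le\sqrt{z\,z_{j+l}}\ \rho_j.
$$
Since $\rho$ is nonincreasing, we also have $|D|_{2j}^+\le\rho_j\max_{l>j}z_l$. Apply Lemma A.2(b) with $r=p+1$, counting the diagonal cell as exceptional. Because $z_l\le z$, it gives
$$
z_j\le C\Big\{A+\big(z\max_{l>j}z_l\big)^{1/2}\Big\}.
$$
Downward induction from $j=d$ yields $z_j/z\le C(A/z)^{2^{j-d}}$. Either $z=A$, or some $z_j$ equals $z$ and then $1\le C(A/z)^{2^{-d}}$. In both cases $z\le CA$. □

The next lemma supplies the perturbations for the lower bounds.

**Lemma A.4.** *Let $\tau>0$. Call a cell $(j,l)$ admissible if $\sqrt{\rho_j\rho_l}\ge\tau$, and put*
$$
r_w=\#\{0\le p<N_w:\eta_p<\tau\}.
$$
*Suppose that antidiagonal $w$ has at least $r_w+1$ admissible cells, and choose one of them. Then there is a symmetric $H$, equal to one at that cell and supported on admissible cells of antidiagonals $w,w-2,\dots$, such that*
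$$
\max_{j,l}|H_{jl}|\le C,\qquad \tau\|H\|_\delta\le Cm^{-1/2}.
$$

**Proof.** Lowering an index preserves admissibility. By repeated use of (A.4), each antidiagonal $w'=w-2,w-4,\dots$ has at least $\min(r_w,\lfloor w'/2\rfloor+1)$ admissible cells. This number is at least $r_{w'}$, because
$$
N_{v-2}\le\min(L,\lfloor v/2\rfloor)\le N_v\qquad(2\le v\le2d).
$$

Set the chosen entry to one. By Lemma A.2(a), we can assign bounded values to $r_w$ other admissible cells on antidiagonal $w$ so that $\phi_{w,p}(H)=0$ for $p<r_w$. Now proceed through $w'=w-2,w-4,\dots$. At each stage use $r_{w'}$ admissible cells to make $\phi_{w',p}(H)=0$ for $p<r_{w'}$. By (A.1), the required values are bounded and the earlier equations are not disturbed.

The functionals on all other antidiagonals vanish, again by (A.1). So $\phi_{w',p}(H)$ can be nonzero only when $\eta_p\ge\tau$. In that case
$$
\tau\delta^{2p}|\phi_{w',p}(H)|\le C\eta_p\delta^{2p}=Cm^{-1/2}.
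$$
The result follows from (A.2). □

**Proof of Theorem 3.1.** (a) Work on the event of Proposition 2.1. For a sufficiently large $\lambda_0\ge1$, we have $Q(D)-Q_d\le\lambda$, so $\hat k\le\deg D$. A minimizer $D'$ in the definition of $Q_{\hat k}$ satisfies $\|D-D'\|_\delta\le C\sqrt{\lambda/m}$, and Lemma A.3 bounds the omitted variances. If $j=\deg D>\hat k$, then $\phi_{2j,0}(D-D')=D_{jj}$ by (A.1). So (A.2) gives $D_{jj}\le C\sqrt{\lambda/m}$.

(b) *The perturbations.* Fix $j>k$, and take $\tau=\rho_j$ and $w=2j$ in Lemma A.4. We claim that $r_{2j}\le\min(L,j)$. This is immediate unless $j<L_0$. In that case $L_0\ge k+2$, so $\rho_j\le\eta_{k+1}\le\eta_j$, and hence $r_{2j}\le j<L$.

If $r_{2j}\ge1$, the choice $p=r_{2j}-1$ in (3.1) now shows that $G_{j,r_{2j}}(\rho)\ge\rho_j$. Together with the diagonal cell, there are therefore at least $r_{2j}+1$ admissible cells. This is also true when $r_{2j}=0$. Let $H^{(j)}$ be the matrix from Lemma A.4 with $H^{(j)}_{jj}=1$.

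*The covariance matrices.* For a small constant $\theta>0$, put $v_j=\theta^{\sqrt{j+1}}\rho_j$ for $0\le j\le d$, and define
$$
D'=\frac1{2(d+1)}\operatorname{diag}(\underbrace{1,\dots,1}_{k+1},0,\dots,0),\qquad D=D'+\sum_{j>k}v_jH^{(j)}.
$$
Every cell $(l,l')\ne(j,j)$ in the support of $H^{(j)}$ has $l+l'\le2j$ and $\rho_j\le\sqrt{\rho_l\rho_{l'}}$. The function $j\mapsto\sqrt{j+1}$ is strictly increasing and strictly concave. Hence
$$
v_j\le\theta^{c_0}\sqrt{v_lv_{l'}}
$$
for these cells, where $c_0>0$ depends only on $d$. For small $\theta$ it follows that $D\succeq\operatorname{diag}(v)+R$, with $|R_{ll'}|\le C\theta^{c_0}\sqrt{v_lv_{l'}}$. After decreasing $\theta$, we obtain
$$
D\succeq\tfrac12\operatorname{diag}(v),\qquad \operatorname{tr}D\le\tfrac34. \tag{A.6}
$$
Moreover, $H=D-D'$ satisfies
$$
\max_{j,l}|H_{jl}|\le C\theta,\qquad\|H\|_\delta\le C\theta m^{-1/2}. \tag{A.7}
$$

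*The two models.* Take $\boldsymbol\beta=0$ and normal effects and errors. With $D'$, use $\gamma'(u)=\frac12 1\{u=0\}$. With $D$, use
$$
\gamma(u)=\gamma'(u)-h_0(\delta^2u^2)\,1\{u\in J\},
$$
where $h_0$ comes from the expansion of $H$. By (A.7), for small $\theta$ both error covariance matrices lie between $I/4$ and $I$. Both models thus satisfy (A).

By (A.3) and (A.7), the conditional covariance matrices of $\mathbf Y_i$ differ entrywise by at most $C\theta m^{-1/2}$. Their eigenvalues are bounded above and away from zero. The Kullback–Leibler divergence for all $m$ subjects is therefore at most $C\theta^2$. Fix $\theta$ so small that Pinsker's inequality gives total variation at most $\alpha$. Then (A.6) gives $D_{jj}\ge c\rho_j$. □

**Proof of Theorem 3.2.** (a) On the event of Proposition 2.1, $D\in\mathcal C$, and every $H\in\mathcal C$ satisfies $\|H-D\|_\delta\le C\sqrt{\lambda/m}$. If $\deg D\le k$, Lemma A.3 and semidefiniteness give
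$$
|(H-D)_{jl}|\le C\sqrt\lambda\,\sqrt{\rho_j\rho_l}.
$$
Apply Lemma A.2(b) with the minimizing $r$ in (3.2) and $B=C\sqrt\lambda\,\Gamma_{w,r+1}$. This yields
$$
|H-D|_w\le C(\sqrt\lambda\,\Omega_k+|H-D|_w^+).
$$
Downward induction on $w$ proves the bound.

(b) Let $w$ attain the maximum in (3.2), and put $\tau=\Omega_k\in(0,1]$. Since $\eta_{r_w-1}<\tau$, we have $\Gamma_{w,r_w+1}\ge\tau$. Lemma A.4 therefore supplies a matrix $H$ with one entry equal to one, such that $\tau|H_{jl}|\le C\sqrt{\rho_j\rho_l}$ and $\tau\|H\|_\delta\le Cm^{-1/2}$.

Take $D'$ and $D$ from the preceding proof, with $D=D'$ if $k=d$. By (A.6), for a sufficiently small constant $c_1\in(0,\theta]$, the matrix $D''=D+c_1\tau H$ is positive semidefinite and has trace at most one. The difference $D''-D'$ also satisfies (A.7). For small $\theta$, both $D$ and $D''$ thus belong to Gaussian models within total variation $\alpha$ of the model with $D'$.

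One of these two matrices is at distance at least $c_1\tau/2$ from $D'$. In the model with $D'$, a confidence set with the stated coverage contains both that matrix and $D'$ with probability at least $1-3\alpha$. □

For the corollaries, note that $j\ge d_*$ if and only if $d-j<\min(L,j)$. Also $d-d_*\le L-1$.

**Proof of Corollary 4.1.** Let $h\le1$ be the asserted value, and consider the vector $(h^j)_j$. All its geometric means at $j$ equal $h^j$. A term $G_{j,p+1}$ in (3.1) vanishes only if $p\ge d-j$, which requires $j\ge d_*$.

We check that $h^j\le\eta_{d-j}$ for $d_*\le j\le d$. If $L_0\le1$, this holds at both endpoints, and the logarithms of both sides are affine in $j$. If $L_0\ge2$, it follows from $h^d\le\eta_0$ and $h^j\le h\le\eta_1=\bar\eta$. Thus $(h^j)_j\le\Phi((h^j)_j)$, and comparison gives $\rho_1^{(0)}\ge h$.

Conversely, $\rho_j=\eta_0^{j/d}$ satisfies $\Phi(\rho)\le\rho$, by taking $p=0$. Hence $\rho_1^{(0)}\le m^{-1/(2d)}$. When $L_0\ge2$, the other bound is just $\rho_1^{(0)}\le\bar\eta$.

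When $L_0\le1$, we may assume that $\eta_*:=\eta_{d-d_*}\le1$, since otherwise the second term is irrelevant. Put $\rho_j=\eta_*^{\min(1,j/d_*)}$, and use $p=\min(d-d_*,j-1)$. At most $p$ steps from $j$ end above $d_*$. Every other step has geometric mean $\rho_j$, and $\eta_p\le\eta_*\le\rho_j$. So $\Phi(\rho)\le\rho$, and $\rho_1^{(0)}\le\eta_*^{1/d_*}$. □

**Proof of Corollary 4.2.** Here all $\eta_p$ with $p\ge0$ equal $m^{-1/2}$, so the case $L_0\ge k+2$ is immediate. Otherwise, for $j>k$, equation (3.1) says that $\kappa_j=1$ if $j\ge d_*$. If $j<d_*$, it says that $\kappa_j$ is the $\min(L,j)$th smallest of the averages $(\kappa_{j-l}+\kappa_{j+l})/2$. Assume from now on that $k+1<d_*$. Every downward step from $k+1$ ends in $\{0,\dots,k\}$, so $\kappa_{k+1}\le1/2$.

*The case $L\ge k+2$.* Here $\kappa_{k+1}=\kappa_{2k+2}/2$, which equals $1/2$ if $2k+2\ge d_*$. If $2k+2<d_*$, we verify that $\kappa_j=\min(1,j/d_*)$, for $j>k$, solves the equations.

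For $k<j<d_*$, every average is at most $j/d_*$. It is smaller only if $1\le j-l\le k$ or $j+l>d_*$. When $j>L$, all such steps are among the $L-1$ longest, so the $L$th smallest average is $j/d_*$. When $j\le L$, the equation takes the largest average. This equals $j/d_*$, as is seen from $l=j$ if $j=k+1$, and from $l=1$ otherwise.

*The case $L\le k+1$.* Put $o=k+1-L$. Define two vectors that vanish for $j\le k$ and, for $j>k$, equal
$$
\underline\kappa_j=\frac{j-o}{d-o},\qquad \overline\kappa_j=\min\Big\{1,\frac{j-o}{d-k}\Big\}.
$$
The first lies on or above the line $(j-o)/(d-o)$, except at the $L-1$ indices $o+1,\dots,k$. For $k<j\le d-L$, its $L$th smallest average is therefore at least $\underline\kappa_j$. For the second vector and the same $j$, each of the steps $1,\dots,L$ has average at most $\overline\kappa_j$. For $j>d-L$, we have $\underline\kappa_j\le1=\overline\kappa_j$. Comparison gives $\underline\kappa\le\kappa\le\overline\kappa$, and $j=k+1$ yields the stated bounds. □

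## References

[1] M. Ahn, H.H. Zhang, W. Lu, Moment-based method for random effects selection in linear mixed models, Statistica Sinica 22 (2012) 1539–1562.

[2] X. Allamigeon, S. Gaubert, M. Skomra, Solving generic nonarchimedean semidefinite programs using stochastic game algorithms, Journal of Symbolic Computation 85 (2018) 25–54.

[3] Y. Chen, Y. Wang, G. Yu, Moment-based selection of multiresponse linear mixed-effects models, arXiv:2607.01971, 2026.

[4] A. Delaigle, P. Hall, W. Huang, A. Kneip, Estimating the covariance of fragmented and other related types of functional data, Journal of the American Statistical Association 116 (2021) 1383–1401.

[5] M.-H. Descary, V.M. Panaretos, Recovering covariance from functional fragments, Biometrika 106 (2019) 145–160.

[6] D.L. Donoho, R.C. Liu, Geometrizing rates of convergence, II, The Annals of Statistics 19 (1991) 633–667.

[7] S. Galbraith, J. Bowden, A. Mander, Accelerated longitudinal designs: an overview of modelling, power, costs and handling missing data, Statistical Methods in Medical Research 26 (2017) 374–398.

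[8] P. Hermann, H. Holzmann, Bounded support in linear random coefficient models: identification and variable selection, arXiv:2107.03245, 2021.

[9] R.H. Jones, Serial correlation or random subject effects?, Communications in Statistics – Simulation and Computation 19 (1990) 1105–1123.

[10] Z. Lin, J.-L. Wang, Q. Zhong, Basis expansions for functional snippets, Biometrika 108 (2021) 709–726.

[11] H. Peng, Y. Lu, Model selection in linear mixed effect models, Journal of Multivariate Analysis 109 (2012) 109–129.

[12] J.F. Sturm, Error bounds for linear matrix inequalities, SIAM Journal on Optimization 10 (2000) 1228–1248.

[13] J. Yu, Tropicalizing the positive semidefinite cone, Proceedings of the American Mathematical Society 143 (2015) 1891–1895.
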